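\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\F}{\mathcal{F}}
\newcommand{\muz}{\hat{\mu}}
\newcommand{\sigz}{\hat{\sigma}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Elementary Theory of the Finite-Sampling Error\\ in Free Energy Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A free energy difference estimated from $n$ work values is too large on average.
Zuckerman and Woolf found that this bias is a series in $1/n$ when the Boltzmann factors have finite moments, that it is a fractional power of $1/n$ when they have a long tail, and that it is universally related to the variance of the estimate.
Their derivation rests on corrections to the Gaussian and stable limit theorems.
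Here all three results are proved from one exact identity, obtained by dividing an exponential random variable by the sum of the Boltzmann factors.
The identity reduces the problem to expanding, at the origin, a single function that does not depend on $n$.
No limit theorem or moment inequality for sums is needed, and no density or negative moment is assumed.
\end{abstract}

\textbf{Introduction.}
Chemical potentials and binding affinities are routinely computed from an exponential average of the work needed to switch a system between two Hamiltonians \cite{Zwanzig,Jarzynski}.
With energies in units of $k_BT$, the free energy difference $f$ and the work $w$ are related by
\begin{equation}
f=-\log\av{z},\qquad z=e^{-w}.
\end{equation}
A simulation that supplies $n$ independent work values returns instead
\begin{equation}
\F_n=-\log (S_n/n),\qquad S_n=z_1+\cdots+z_n .
\end{equation}
The problem is to describe the mean $f_n=\av{\F_n}$ and the variance $\sigma_n^2=\Var\F_n$ for large $n$.

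Wood \emph{et al.}\ \cite{Wood} estimated the first correction to $f$.
Zuckerman and Woolf \cite{ZW} then gave the general asymptotic theory, with further details in \cite{ZWlong}.
They obtained it by formally integrating the logarithm against Edgeworth and stable-law expansions of the density of $S_n$.

The same bias later appeared in statistics as the gap in the importance-weighted variational bound, where it has been studied by Taylor expansion of $\log(S_n/n)$.
Maddison \emph{et al.}\ \cite{Maddison} obtained the leading term using six moments of $z$, and Nowozin \cite{Nowozin} gave higher terms assuming all moments.
Domke and Sheldon \cite{DS} proved the leading term using $2+\epsilon$ moments and a bound on $\av{n/S_n}$, controlling the Taylor remainder with the Marcinkiewicz--Zygmund inequality.
These results do not cover infinite variance.
Laplace transforms offer another route.
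Merhav and Sason \cite{MS} used the Frullani integral for the logarithm to write the mean of $\log S_n$ as a single integral and its variance as a double integral.
Daudel and Roueff \cite{DR} used related integrals for the asymptotics of ratios of sample means.

This Letter gives a short proof of the Zuckerman--Woolf results.
The work may have any distribution on the real line with $\muz=\av{z}<\infty$.
The variance and third central moment of $z$ are denoted by $\sigz^2$ and $\muz_3$.
Since $\F_n\ge 1-S_n/n$, the mean $f_n$ exists, but it may be $+\infty$.
An asymptotic statement about $f_n$ presupposes that $f_m$ is finite for at least one $m$, and one about $\sigma_n$ presupposes the same of $\av{\F_m^2}$.
We assume only these necessary conditions.
They hold with $m=1$ if the work has a finite mean or variance, respectively.
We prove the following.

\begin{enumerate}
\item[(i)] For every $n$, the bias is given exactly by the single integral (\ref{mean}) below.

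\item[(ii)] If $\av{z^{k+1}}<\infty$ for an integer $k\ge1$, then
\begin{equation}\label{finite}
f_n=f+\frac{\varphi_1}{n}+\cdots+\frac{\varphi_k}{n^k}+o(n^{-k}),
\end{equation}
where $\varphi_j$ depends only on the first $j+1$ moments of $z$. In particular,
\begin{equation}\label{coeffs}
\varphi_1=\frac{\sigz^2}{2\muz^2},\qquad
\varphi_2=\frac{9\sigz^4-4\muz\muz_3}{12\muz^4}.
\end{equation}

\item[(iii)] If $\Pr(z>x)\sim Cx^{-\alpha}$ as $x\to\infty$, with $C>0$ and $1<\alpha<2$, then
\begin{equation}\label{divergent}
f_n-f\sim\frac{\pi C}{\muz^{\alpha}\sin[\pi(\alpha-1)]}\;\frac{1}{n^{\alpha-1}} .
\end{equation}

\item[(iv)] If $\av{z^3}<\infty$, as in the finite-moments case of \cite{ZW}, then
\begin{equation}\label{universal}
\sigma_n^2=\frac{\sigz^2}{\muz^2\,n}+O(n^{-2}),\qquad
f_n-f=\frac{\sigma_n^2}{2}+O(n^{-2}).
\end{equation}
If only $\av{z^2}<\infty$, both relations hold with remainder $o(1/n)$, and the remainder $O(n^{-2})$ can fail.
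\end{enumerate}

The ingredients are classical.
Dividing an exponential variable by a partition sum is the exponential-clock form of the ``Gumbel trick'' (e.g., \cite{Balog}).
Transforming that quotient by the Laplace transform of its denominator underlies the construction of Marshall and Olkin \cite{MO}.
The one estimate we need is Watson's lemma \cite{Olver}, whose proof is included.
What appears to be new is their combination in the identity (\ref{key}), which treats the mean and the variance together, for light and heavy tails alike.

\medskip
\textbf{Exact Representation of $\F_n$.}
Replacing $z$ by $z/\muz$ leaves $\F_n-f$ unchanged, so from now on $\muz=1$ and $f=0$.
The general formulas are recovered by writing $\sigz^2/\muz^2$, $\muz_3/\muz^3$ and $C/\muz^\alpha$ in place of $\sigz^2$, $\muz_3$ and $C$.

Because $0<z<\infty$, the function
\begin{equation}
\Phi(s)=-\log\av{e^{-sz}}
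\end{equation}
is a continuous, strictly increasing map of $[0,\infty)$ onto itself.
For $u>0$ define
\begin{equation}\label{gdef}
g(u)=\log\frac{\Phi^{-1}(u)}{u},
\qquad\text{that is,}\qquad
g(u)=-\log\frac{\Phi(s)}{s}\quad\text{at } u=\Phi(s).
\end{equation}
Jensen's inequality gives $\Phi(s)\le s$, so $g\ge0$.

Let $\xi$ be an exponential variable of mean one, independent of the data, and put $\eta=n\,\Phi(\xi/S_n)$.
For every $s\ge0$,
\begin{equation}
\Pr\big(\eta>n\Phi(s)\big)=\Pr(\xi>sS_n)=\av{e^{-sS_n}}=e^{-n\Phi(s)} .
\end{equation}
Hence \emph{$\eta$ is also exponential with mean one}, whatever the value of $n$.
Taking logarithms in $\xi/S_n=\Phi^{-1}(\eta/n)$ gives
\begin{equation}\label{key}
\boxed{\;\F_n+\log\xi=g(\eta/n)+\log\eta\;}
\end{equation}
The terms $\log\xi$ and $\log\eta$ have the same distribution, with all moments finite.
They cancel on averaging, which proves (i):
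\begin{equation}\label{mean}
f_n-f=\av{g(\eta/n)}=n\int_0^\infty g(u)\,e^{-nu}\dd u .
\end{equation}
In particular $f\le f_n$, the bound noted in \cite{Jarzynski,ZW}.
(Formula (\ref{mean}) can also be reached from the Frullani integral of \cite{MS}, by integrating by parts and substituting $u=\Phi(s)$.)

For large $n$, only the behavior of $g$ near zero matters.
Suppose that for some $\tau>0$
\begin{equation}\label{gexp}
g(u)=G(u)+r(u),\qquad G(u)=\sum_\beta c_\beta u^\beta,\qquad r(u)=o(u^\tau)\ \text{ as } u\to0,
\end{equation}
where the sum is over finitely many exponents $\beta>0$.
Let $p=1$ or $2$, and take $m$ with $\av{|\F_m|^p}<\infty$.
By (\ref{key}), $g(\eta/m)$ has a finite $p$th moment.
So does $G(\eta/m)$, and therefore $K=\int_0^\infty|r(u)|^pe^{-mu}\dd u$ is finite.
Given $\epsilon>0$, choose $\delta>0$ such that $|r(u)|\le\epsilon u^\tau$ for $u\le\delta$.
Splitting the integral at $\delta$ gives, for $n\ge m$,
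\[
\av{|r(\eta/n)|^p}=n\int_0^\infty|r(u)|^pe^{-nu}\dd u
\le\frac{\epsilon^p\,\Gamma(1+p\tau)}{n^{p\tau}}+Kn\,e^{-(n-m)\delta}.
\]
Since $\epsilon$ is arbitrary,
\begin{equation}\label{watson}
\av{|r(\eta/n)|^p}^{1/p}=o(n^{-\tau}).
\end{equation}
With $p=1$ and $\av{\eta^\beta}=\Gamma(1+\beta)$, formula (\ref{mean}) becomes
\begin{equation}\label{rule}
f_n-f=\sum_\beta \frac{c_\beta\,\Gamma(1+\beta)}{n^{\beta}}+o(n^{-\tau}).
\end{equation}
It remains to expand $g$ in each case.

\medskip
\textbf{Finite Moments and the Gamma Solution.}
Let $\av{z^{k+1}}<\infty$.
Differentiation under the average shows that $\Phi$ has $k+1$ continuous derivatives on $[0,\infty)$, one-sided at zero, with $\Phi'>0$ and $\Phi'(0)=1$.
Its inverse therefore has $k+1$ continuous derivatives as well.
By Taylor's theorem, $\Phi^{-1}(u)/u$ is a polynomial with constant term one, plus $o(u^k)$.
Taking the logarithm gives
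\[
g(u)=c_1u+\cdots+c_ku^k+o(u^k).
\]
Here $c_j$ is determined by the first $j+1$ derivatives of $\Phi$ at zero, and hence by the first $j+1$ moments of $z$.
Now (\ref{rule}) is exactly (\ref{finite}), with $\varphi_j=j!\,c_j$.

The first terms are as follows, the last one in each line being present when $k\ge2$:
\begin{align*}
\Phi(s)&=s-\tfrac12\sigz^2s^2+\tfrac16\muz_3s^3+\cdots,\\
\Phi^{-1}(u)&=u+\tfrac12\sigz^2u^2+\left(\tfrac12\sigz^4-\tfrac16\muz_3\right)u^3+\cdots,\\
g(u)&=\tfrac12\sigz^2u+\left(\tfrac38\sigz^4-\tfrac16\muz_3\right)u^2+\cdots.
\end{align*}
Thus $\varphi_1=\frac12\sigz^2$ and $\varphi_2=\frac34\sigz^4-\frac13\muz_3$.
This is (\ref{coeffs}), and (ii) is proved.

The solvable example of \cite{ZW} provides a check at finite $n$.
For a gamma distribution of shape $q$ and mean one, $\Phi(s)=q\log(1+s/q)$.
With $v=u/q$ we then have $g(u)=\log[(e^v-1)/v]=v-\log v-\sum_{j\ge1}e^{-jv}/j$.
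Since $\av{\log\eta}=-\gamma$, where $\gamma$ is Euler's constant, (\ref{mean}) gives
\begin{equation}
f_n-f=\log (nq)+\gamma+\frac1{nq}-\sum_{j\ge1}\frac{nq}{j(j+nq)}=\log(nq)-\psi(nq),
\end{equation}
by the standard series for $\psi=\Gamma'/\Gamma$.
For a general scale $b$ one has $f=-\log(bq)$, so $f_n=\log(n/b)-\psi(nq)$, as found in \cite{ZW}.

\medskip
\textbf{Divergent Moments.}
Let $\Pr(z>x)\sim Cx^{-\alpha}$ with $1<\alpha<2$.
This includes the densities decaying as $z^{-(1+\alpha)}$ that are considered in \cite{ZW}.
Exchanging the order of integration gives
\begin{equation}\label{tail}
\av{e^{-sz}}-1+s=\av{\int_0^{sz}(1-e^{-t})\dd t}
=\int_0^\infty(1-e^{-t})\Pr(z>t/s)\dd t .
\end{equation}
The function $x^\alpha\Pr(z>x)$ is bounded on $(0,\infty)$.
Hence $s^{-\alpha}\Pr(z>t/s)$ is at most a constant times $t^{-\alpha}$, and it tends to $Ct^{-\alpha}$ as $s\to0$.
By dominated convergence, (\ref{tail}) equals $As^\alpha+o(s^\alpha)$, where
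\[
A=C\int_0^\infty(1-e^{-t})\,t^{-\alpha}\dd t=\frac{C\,\Gamma(2-\alpha)}{\alpha-1}.
\]
Since $\alpha<2$, it follows that $\Phi(s)=s-As^\alpha+o(s^\alpha)$.
In particular $u=\Phi(s)\sim s$, and (\ref{gdef}) gives
\begin{equation}\label{gheavy}
g(u)=Au^{\alpha-1}+o(u^{\alpha-1}).
\end{equation}
By (\ref{rule}), $f_n-f\sim A\,\Gamma(\alpha)\,n^{1-\alpha}$.
Euler's reflection formula gives
\[
A\,\Gamma(\alpha)=C\,\Gamma(2-\alpha)\Gamma(\alpha-1)=\frac{\pi C}{\sin[\pi(\alpha-1)]},
\]
and (iii) is proved.

\medskip
\textbf{The Variance and the Universal Law.}
The two terms on the left of (\ref{key}) are independent, so their variances add:
\begin{equation}\label{var}
\sigma_n^2=\Var\big[\log\eta+g(\eta/n)\big]-\Var\big[\log\eta\big].
\end{equation}
Assume (\ref{gexp}).
The standard deviation of $\log\eta+G(\eta/n)$ is bounded in $n$.
By (\ref{watson}) with $p=2$, it differs from that of $\log\eta+g(\eta/n)$ by $o(n^{-\tau})$.
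We may therefore replace $g$ by $G$ in (\ref{var}), with error $o(n^{-\tau})$.
Differentiating $\av{\eta^\beta}=\Gamma(1+\beta)$ with respect to $\beta$ shows that
\[
\Cov(\log\eta,\eta^\beta)=\Gamma(1+\beta)H_\beta,\qquad H_\beta=\psi(1+\beta)-\psi(1).
\]
The harmonic number $H_\beta$ is strictly increasing in $\beta$, with $H_0=0$, $H_1=1$ and $H_2=3/2$.
The companion of (\ref{rule}) is thus
\begin{equation}\label{varrule}
\sigma_n^2=\sum_\beta 2H_\beta\,\frac{c_\beta\,\Gamma(1+\beta)}{n^{\beta}}+\Var G(\eta/n)+o(n^{-\tau}).
\end{equation}

If $\av{z^2}<\infty$, take $G(u)=\varphi_1u$ and $\tau=1$ to obtain $\sigma_n^2=2\varphi_1/n+o(1/n)$.
If $\av{z^3}<\infty$, take $G(u)=\varphi_1u+\varphi_2u^2/2$ and $\tau=2$ to obtain
\begin{equation}
\sigma_n^2=\frac{2\varphi_1}{n}+\frac{3\varphi_2+\varphi_1^2}{n^2}+o(n^{-2}).
\end{equation}
Comparison with (\ref{finite}) proves both forms of (\ref{universal}).
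The universal factor $1/2$ comes from the fact that $\Cov(\log\eta,\eta)=1$, in which the work distribution plays no part.

In the divergent case, (\ref{gheavy}) gives $\Var G(\eta/n)=O(n^{2-2\alpha})$, so the same formula yields
\begin{equation}
f_n-f\sim\frac{\sigma_n^2}{2H_{\alpha-1}}\qquad(1<\alpha<2).
\end{equation}
A law of this form was derived formally in \cite{ZWlong}, with the constant expressed as a ratio of two integrals.
The numerical values reported there, $1.43$, $0.81$ and $0.61$ for $\alpha=1.25$, $1.5$ and $1.75$, agree with $1/(2H_{\alpha-1})$.

Finally, the universal law is described in \cite{ZW} as valid whenever $\av{z^2}$ is finite.
We have proved this at leading order, but the remainder $O(n^{-2})$ does not extend that far.
To see this, let $\Pr(z>x)\sim Cx^{-\alpha}$ with $2<\alpha<3$, and repeat the argument at (\ref{tail}) with the negative function $1-e^{-t}-t$ in place of $1-e^{-t}$.
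The result is
\[
\av{e^{-sz}}=1-s+\tfrac12\av{z^2}s^2+Bs^\alpha+o(s^\alpha),\qquad
B=C\int_0^\infty(1-e^{-t}-t)\,t^{-\alpha}\dd t<0 .
\]
Hence $\Phi(s)=s-\frac12\sigz^2s^2-Bs^\alpha+o(s^\alpha)$.
Since $s=u+O(u^2)$, (\ref{gdef}) gives $g(u)=\frac12\sigz^2u+Bu^{\alpha-1}+o(u^{\alpha-1})$.
Here $\Var G(\eta/n)=O(n^{-2})$, so (\ref{rule}) and (\ref{varrule}) give
\begin{equation}
\sigma_n^2-\frac{\sigz^2}{n}\sim\frac{2B\,\Gamma(\alpha)H_{\alpha-1}}{n^{\alpha-1}},\qquad
f_n-f-\frac{\sigma_n^2}{2}\sim\frac{B\,\Gamma(\alpha)(1-H_{\alpha-1})}{n^{\alpha-1}} .
\end{equation}
Both constants are nonzero because $H_{\alpha-1}>1$.
An example is the density $\alpha/(1+z)^{\alpha+1}$ with $\alpha=5/2$ used in \cite{ZW}.
Its work values have finite variance, and both remainders are of exact order $n^{-3/2}$.
This completes the proof of (iv).

\medskip
\textbf{Conclusions.}
The integer-power series, the fractional power law and the universal relation all follow from the identity (\ref{key}) and the estimate (\ref{watson}).
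The distribution of $S_n$ never has to be approximated, because the sample size enters the right side of (\ref{key}) only by rescaling the argument of the fixed function $g$.
The finite- and divergent-moment cases differ only in whether $g(u)$ begins with $u$ or with $u^{\alpha-1}$.

Independence of the work values was used once, to factorize $\av{e^{-sS_n}}$.
For correlated data, such as successive configurations of one trajectory, the function $g$ would depend on $n$, and an expansion of it uniform in $n$ would be required.

\end{document}
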